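# Difference-in-Differences with Unknown Lipschitz Links: The Limits of Root-N Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many continuous control variables a difference-in-differences (DID) study can adjust for while retaining $\sqrt N$ inference. The propensity score and the untreated trend are each an unknown Lipschitz link applied to an unknown index of $d$ controls. Each index has smoothness $m\ge2$ and slope bounded away from zero in one control. Outcomes are bounded, overlap is strict, and the density of the controls is bounded above and below. Orthogonal DID estimators need $d<2m$, whereas higher-order methods need only $d<4m$ when the links are known and smooth. I show that unknown links remove almost all of this gain, although they leave the prediction rate unchanged. If the links are increasing with slopes bounded away from zero, a new first stage gives $\sqrt N$-consistency and asymptotic normality for $d<2m+2$, and no estimator is uniformly $\sqrt N$-consistent for $d>2m+2$. In the latter range I obtain the exact minimax rate when the density of the controls is known. If the links need not be monotone, the boundary is $d=2m$. Beyond it, for $m>2$, the orthogonal estimator with a prediction-optimal first stage is minimax rate optimal.

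## 1 Introduction

Difference-in-differences (DID) designs are often credible only after conditioning on observed characteristics. Abadie (2005) identified the average treatment effect on the treated (ATT) under such a conditional parallel trend assumption. Chang (2018) made this approach compatible with machine learning by using the orthogonal scores and cross-fitting of Chernozhukov et al. (2018). The resulting estimators are $\sqrt N$-consistent when the propensity score and the untreated trend are learned faster than $N^{-1/4}$. With kernel first stages they also have the small bias property of Newey, Hsieh and Robins (2004), so bandwidths may be tuned for prediction. With $d$ controls and $m$ derivatives, both results require $d<2m$.

It is natural to ask whether this restriction belongs to the estimator or to the problem. If only first-stage error bounds are known, orthogonal estimators cannot be improved (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). If the nuisance functions lie in Hölder balls, higher-order corrections move the boundary to $d=4m$ (Robins et al., 2008, 2009; Liu et al., 2017). Smoothness therefore appears to double the number of controls that a researcher can afford.

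Economic models, however, place smoothness on an index. If a unit is treated when a smooth payoff $v(X)$ exceeds an independent unobserved cost, its propensity score is $F(v(X))$, where $F$ is the distribution function of the cost (Matzkin, 1992). A logit first stage fixes $F$. Suppose instead that $F$ is only known to have a bounded density. In the dimensions studied here this is harmless for prediction, whose rate stays at $N^{-m/(2m+d)}$. I show that it is far from harmless for the ATT:

| Links | $\sqrt N$ inference is possible | It is impossible |
|---|---|---|
| Known and smooth (earlier results for Hölder balls) | $d<4m$ | $d>4m$ |
| Unknown, with slope between two positive constants | $d<2m+2$ | $d>2m+2$ |
| Unknown and Lipschitz | $d<2m$ | $d>2m$ |

The last two rows assume $m\ge2$, an index whose slope in one control is bounded away from zero, and the boundedness conditions of Section 2.

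My first contribution is the second row. Treated as a Hölder function, $F\circ v$ is merely Lipschitz, and higher-order methods then require $d<4$. I instead use a pilot estimator to learn the level surfaces of the index, and I average over blocks that are long along those surfaces and thin across them. These averages have a smaller bias than the pilot, and they can be inserted into Chang's scores. The $d$ relevant controls may be hidden among $p$ candidates with $\log p=N^{o(1)}$. For $d\ge2m+2$ and a known density of the controls, I prove that the minimax risk has exact order
$$
\rho_N=N^{-\frac{2m}{2m+d}-\frac{2(d+1-m)}{(2m+d)(d+4)}}. \tag{1.1}
$$

My second contribution is the third row. Without monotonicity, the minimax risk for $m>2$ and $d\ge2m$ has exact order $N^{-2m/(2m+d)}$, the square of the prediction rate. Neither undersmoothing nor a correction of any order improves on it. For example, three derivatives permit asymptotically normal inference with eleven controls when the links are known. With unknown links, $\sqrt N$-consistency already fails at nine controls under monotonicity, and at seven without it.

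Estimation of composite regression functions is studied by Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009), and Baraud and Birgé (2014). Improvements on the product of first-stage rates are obtained by Bonvini et al. (2024) under smoothness conditions involving the fitted functions, and by Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) in black-box models. I know of no earlier matching bounds for the classes above.

My estimator borrows the use of separate samples for the two first stages from Newey and Robins (2018). Its elongated blocks are related to the windows of Hristache, Juditsky and Spokoiny (2001) and Juditsky et al. (2009), and to matching within propensity score calipers (Rosenbaum and Rubin, 1985). The lower bounds use the second moment method (Ingster and Suslina, 2003). One of them adapts the local nondeterminism argument of Berman (1973) and Pitt (1978).

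**Plan of the paper.** Section 2 introduces the model and the conventional estimator. Section 3 gives the new estimator and all results. Section 4 concludes. Proofs are in the appendix.

## 2 The Conventional Orthogonal DID Estimators

Let $Y(t)$ be the outcome in period $t\in\{0,1\}$, with potential outcomes $Y^0(t)$ and $Y^1(t)$. Let $D$ indicate treatment, which occurs only in period 1, and let $X\in\mathcal X=[0,1]^d$ be the controls. The sample consists of $N$ independent draws. The target is $\theta_0=E[Y^1(1)-Y^0(1)\mid D=1]$. Write
$$
p_0=P(D=1),\quad g_0(X)=P(D=1\mid X),\quad r_0=\frac{g_0}{1-g_0},\quad \ell_0(X)=E[Y(1)-Y(0)\mid X,D=0].
$$
Fix a constant $R\ge2^{d+7}$. Its size serves only to fit the lower-bound constructions inside the model.

**Assumption 2.1.** $E[Y^0(1)-Y^0(0)\mid X,D]$ does not depend on $D$.

**Assumption 2.2.** $1/R\le g_0\le1-1/R$, and $X$ has a density $f_0$ with $1/R\le f_0\le R$.

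***Case 1: Repeated outcomes.*** The researcher observes $(Y(0),Y(1),D,X)$. Put $Z=Y(1)-Y(0)$ and assume $|Z|\le R$.

***Case 2: Repeated cross sections.*** The researcher observes $(Y,T,D,X)$, where $Y=Y(T)$ and $T$ is independent of $(Y(0),Y(1),D,X)$. Assume $|Y|\le R$ and $\lambda_0=P(T=1)\in[1/R,1-1/R]$. Put
$$
Z(\lambda)=\frac{(T-\lambda)Y}{\lambda(1-\lambda)},\qquad Z=Z(\lambda_0).
$$

***Case 3: Multilevel treatment.*** The ATT of level $w$ is the Case 1 parameter of the subpopulation that receives level $0$ or $w$. The Case 1 results apply to that subsample when its distribution satisfies the assumptions, so I do not treat this case separately.

In Cases 1 and 2, $E[Z\mid X,D=0]=\ell_0(X)$. After rescaling, the scores of Chang (2018) are based on
$$
\psi(r,\ell)=\{D-(1-D)r(X)\}\{Z-\ell(X)\}.
$$
Iterated expectations give
$$
E\psi(r,\ell)-p_0\theta_0=E[(1-g_0)(r-r_0)(\ell-\ell_0)]. \tag{2.1}
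$$
The *conventional estimator* averages $\psi$ with cross-fitted first stages and divides by the treated share $\bar D$. When the first stages converge fast enough, its influence function is
$$
\varphi=p_0^{-1}\{\psi(r_0,\ell_0)-D\theta_0+G_0(T-\lambda_0)\},\qquad G_0=E[\{D-(1-D)r_0\}\partial_\lambda Z(\lambda_0)].
$$
The term in $G_0$ is absent in Case 1, where $\Sigma=E\varphi^2$ is the efficiency bound of the unrestricted model (Sant'Anna and Zhao, 2020).

Let $\|\cdot\|_{C^m}$ be the Hölder norm. For integer $m$, the derivatives of order $m-1$ are required to be Lipschitz. The class of indices is
$$
\mathcal V=\{v:\mathbb R^d\to\mathbb R:\ \|v-x_1\|_{C^m}\le R,\ \ \partial_1v\ge1/R\}.
$$
Let $\mathcal G_{\rm Lip}$ consist of the functions $F\circ v$ with $v\in\mathcal V$ and $F:\mathbb R\to\mathbb R$ Lipschitz with constant $R$. Let $\mathcal G_{\rm inc}$ be the subclass in which $F'\ge1/R$ almost everywhere.

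**Assumption 2.3.** $g_0$ and $\ell_0$ belong to $\mathcal G$, where $\mathcal G$ is $\mathcal G_{\rm inc}$ or $\mathcal G_{\rm Lip}$. Their links and indices may differ.

Call the two resulting models $\mathcal P_{\rm inc}\subset\mathcal P_{\rm Lip}$. No smoothness is imposed on $f_0$ or on the treatment effect. Throughout, $m\ge2$ and $d\ge2m$, and $(m,d,R)$ are known. For $d<2m$, both classes have entropy exponent $\max(d/m,1)<2$, so they can be learned faster than $N^{-1/4}$ and Chang's theorem already applies.

Constants $c,C$ do not depend on $N$ or on the distribution, and $N$ is assumed large.

## 3 The New DID Estimator

### 3.1 The Main Algorithm

Put $b=1/\lceil N^{1/(2m+d)}\rceil$, so that $b^m$ is the prediction rate. Call an integer $J$ *admissible* if it is a multiple of $b^{1-d}$ and
$$
q:=Jb^{m+d-1}\ge1.
$$

An index $\check v\in\mathcal V$ defines $J$ *blocks* as follows. Write $x=(x_1,z)$ and divide $[0,1]^{d-1}$ into cubes $B$ of side $b$. In the coordinates $(y,z)=(\check v(x),z)$, call $[ib^m,(i+1)b^m)\times B$, for $i\in\mathbb Z$, a *box*. Fix a space-filling curve $\gamma$ from $[0,1]$ onto $[0,1]^d$ with $|\gamma(t)-\gamma(t')|\le C|t-t'|^{1/d}$ (Milne, 1980), and rescale it affinely to each box.

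Order the points of the column $[0,1]\times B$ first by $i$, and then by the first time at which the curve visits them. Cut each column into consecutive blocks of volume $1/J$. The curve ensures that blocks near the boundary of $\mathcal X$ have the same volume as all the others.

**Algorithm 1**

1. Split the sample into four folds $I_1,\dots,I_4$ of size $n=N/4$, indexed modulo 4. Carry out steps 2–4 for each $k$.
2. On $I_{k+1}$, compute the pilots $\check g=\check F_g\circ\check v_g$ and $\check\ell=\check F_\ell\circ\check v_\ell$ of Lemma 1 below. In Case 2, let $\hat\lambda_k$ be the mean of $T$ on this fold, truncated to $[1/(2R),1-1/(2R)]$. Use $Z(\hat\lambda_k)$ in place of $Z$ in everything indexed by $k$.
3. On each block defined by $\check v_g$, set $\hat r_k=N_1/(N_0+1)$, where $N_1$ and $N_0$ count the treated and untreated units of $I_{k+2}$ in that block.
4. On each block defined by $\check v_\ell$, let $\hat\ell_k$ be the mean of $Z$ over the untreated units of $I_{k+3}$ in that block, or zero if there are none.
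5. With $\mathbb E_{n,k}$ denoting the average over $I_k$, report
$$
\tilde\theta=\frac1{4\bar D}\sum_{k=1}^4\mathbb E_{n,k}[\psi(\hat r_k,\hat\ell_k)].
$$

Let $\hat\Sigma=\frac14\sum_k\mathbb E_{n,k}[\hat\varphi_k^2]$. Here $\hat\varphi_k$ replaces $(p_0,r_0,\ell_0,\theta_0,\lambda_0)$ in $\varphi$ by $(\bar D,\hat r_k,\hat\ell_k,\tilde\theta,\hat\lambda_k)$, and replaces $G_0$ by its sample analogue on $I_k$.

### 3.2 Theoretical Properties

All results hold in both Case 1 and Case 2. Let $\|\cdot\|_s$ be the $L^s$ norm under the distribution of $X$.

#### 3.2.1 The Small Bias Property

**Lemma 1.** *In either model there are pilots $\check g,\check\ell\in\mathcal G$, with $1/R\le\check g\le1-1/R$ and $|\check\ell|\le2R$ on $\mathcal X$, such that*
$$
\|\check g-g_0\|_2+\|\check\ell-\ell_0\|_2\le Cb^m
$$
*with probability $1-O(N^{-1})$. If $d>2m$, the same bound holds for $\|\cdot\|_4$.*

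The next lemma shows that an accurate prediction also reveals the geometry of the index when the link is increasing.

**Lemma 2.** *Let $\mu=F\circ v$ and $\check\mu=\check F\circ\check v$ belong to $\mathcal G_{\rm inc}$, with $\|\mu-\check\mu\|_2\le C_1b^m$. For every admissible $J$, there is a function $\bar\mu$, constant on each block defined by $\check v$, such that $\|\mu-\bar\mu\|_2\le C\delta_J$, where*
$$
\delta_J^2=b^{2m}q^{-2/d}+b^m/q.
$$

When $J$ is close to $N$, $\delta_J$ is smaller than the pilot error $b^m$ by a power of $N$. Orthogonality then squares it.

#### 3.2.2 Asymptotic Distribution

**Theorem 1.** *Let $J\le N/\log^2N$ be admissible. Uniformly over $\mathcal P_{\rm inc}$,*
$$
\tilde\theta-\theta_0=\frac1N\sum_{i=1}^N\varphi_i+O_P\big(\delta_J^2+\sqrt J/N\big).
$$
*If $d<2m+2$, $J\asymp N/\log^3N$ and $\Sigma>0$, then $\sqrt N(\tilde\theta-\theta_0)\to_dN(0,\Sigma)$ and $\hat\Sigma=\Sigma+o_P(1)$.*

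#### 3.2.3 Minimax Rates

Let $\mathcal R_N(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\theta_0|$. Let $\mathcal R_N^*(\mathcal P)\le\mathcal R_N(\mathcal P)$ be the corresponding risk when the estimator may use $f_0$.

**Theorem 2.** *If $d\ge2m+2$, then $\mathcal R_N^*(\mathcal P_{\rm inc})\asymp\rho_N$, with $\rho_N$ given by (1.1). If $d>2m+2$, then $\sqrt N\rho_N\to\infty$ and no estimator is uniformly $\sqrt N$-consistent over $\mathcal P_{\rm inc}$, even if $X$ is known to be uniform.*

At $d=2m+2$, the rate $\rho_N$ equals $N^{-1/2}$.

**Theorem 3.** *(a) If $m>2$ and $d\ge2m$, then*
$$
\mathcal R_N(\mathcal P_{\rm Lip})\asymp\mathcal R_N^*(\mathcal P_{\rm Lip})\asymp N^{-2m/(2m+d)}.
$$
*The conventional estimator, built on the pilots of Lemma 1 and truncated to $[-4R,4R]$, attains this rate. For $m=2$, the upper bound holds, and the lower bound holds up to a factor $N^{-\eta}$ for every $\eta>0$.*

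*(b) Let $m>2$ and $\beta\ge1$. If the links in $\mathcal P_{\rm Lip}$ are further required to satisfy $\|F\|_{C^\beta}\le R$, both risks are at least $cN^{-2m\beta/(2m\beta+d)}$.*

By part (b), $\sqrt N$-consistency fails when $d>2m\beta$. Without monotonicity, the boundary therefore stays below $4m$ for every link smoothness $\beta<2$.

#### 3.2.4 Many Control Variables

**Theorem 4.** *Let $X\in[0,1]^p$ with $\log p=N^{o(1)}$. Replace the density condition by the requirement that every $d$ coordinates have a joint density in $[1/R,R]$. Suppose that each of $g_0$ and $\ell_0$ is a member of $\mathcal G_{\rm inc}$ applied to an unknown ordered list of $d$ distinct coordinates. If $d<2m+2$ and $\Sigma$ is bounded away from zero, then Algorithm 1, with the selection step given in the appendix, satisfies $\sqrt N(\tilde\theta-\theta_0)/\hat\Sigma^{1/2}\to_dN(0,1)$.*

## 4 Conclusion

In the models studied here, the condition $d<2m$ behind orthogonal DID inference is close to necessary. It marks the exact boundary for Lipschitz links, and strict monotonicity moves that boundary by two control variables. The larger gains available for Hölder classes depend on information about the link that makes no difference to prediction rates.

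Three questions remain open. I have not determined the rate over $\mathcal P_{\rm inc}$ for $d\ge2m+2$ when $f_0$ is unknown, nor the exact rates for smoother links. The pilot is defined by exhaustive search, and a fast version would be needed in applications.

# APPENDIX

## The Selection Step

For Theorem 4, use five folds and take $J\asymp N/L^3$, where $L$ is an odd integer with $L\asymp\log(Np)$ and $L\ge20d\log(Np)$. The two nuisance functions are handled separately. Let $(U,\mu)$ be $(D,g_0)$ or $(Z,\ell_0)$, and in the second case use only untreated units.

For every ordered list $S$ of $d$ coordinates, compute a pilot and its blocks on $I_{k+1}$. Split $I_{k+4}$ into $L$ groups, and each group into three equal parts. Within a group, compute the block means $\hat\mu_S^{(1)}$ and $\hat\mu_S^{(2)}$ of $U$ on the first two parts. Let $\hat Q(S)$ be the average of $(U-\hat\mu_S^{(1)})(U-\hat\mu_S^{(2)})$ on the third.

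Let $\Delta(S,S')$ be the median of $\hat Q(S)-\hat Q(S')$ over the groups, as in the tournaments of Lugosi and Mendelson (2020). In steps 3 and 4, use the blocks of a list $\hat S$ that minimizes $\max_{S'}\Delta(S,S')$.

## PROOFS

### Proof of Lemma 1

The pilot is a multiscale version of the minimum distance estimator of Yatracos (1985). Let $(U,\mu)$ be as above, and let $\mathcal G'$ be the part of $\mathcal G$ that obeys the stated range restriction.

A $C^m$ ball on $\mathcal X$ has sup-norm entropy $O(t^{-d/m})$ at radius $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The links contribute $O(t^{-1})$. Hence, for each $t=2^jb^m\le4R$ with $j\ge0$, the class $\mathcal G'$ has a $t$-net $\mathcal N_t$ with $\log|\mathcal N_t|\le Ct^{-d/m}$. Put $x_t=2\log|\mathcal N_t|+2\log N$.

Let $\mathcal S_t$ consist of the sets $\{u-u'>3t\}$ with $u,u'\in\mathcal N_t$, and let $n_S$ be the number of observations in $S$. Define $\check\mu$ as the first element of a fixed dense sequence in $\mathcal G'$ that satisfies
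$$
\Big|\sum_{i:X_i\in S}\{U_i-\check\mu(X_i)\}\Big|\le C_0\sqrt{n_Sx_t}\qquad\text{for all $t$ and all }S\in\mathcal S_t. \tag{A.1}
$$
If there is none, take the first element of the sequence.

For large $C_0$, the following two statements hold with probability $1-O(N^{-1})$. First, by Hoeffding's inequality conditional on the design, $\mu$ satisfies (A.1) with $C_0/2$, so a solution exists. This includes Case 2, because $|\hat\lambda_k-\lambda_0|\le C\sqrt{\log N/N}$ changes each sum by at most $C\sqrt{n_S\log N}$. Second, by Chernoff's inequality, $NP(X\in S)\le C(n_S+x_t)$ for all $t$ and $S\in\mathcal S_t$.

Choose $u,u'\in\mathcal N_t$ within $t$ of $\check\mu$ and $\mu$, respectively. The set $S=\{u-u'>3t\}$ contains $\{\check\mu-\mu>5t\}$, and $\check\mu-\mu>t$ on $S$. Applying (A.1) to both functions gives $tn_S\le2C_0\sqrt{n_Sx_t}$. Together with the symmetric argument, this yields
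$$
P\big(|\check\mu-\mu|(X)>5t\big)\le\frac{Cx_t}{Nt^2}.
$$
Summing over dyadic layers,
$$
\|\check\mu-\mu\|_s^s\le Cb^{ms}+\frac CN\sum_tt^{s-2}\big(t^{-d/m}+\log N\big).
$$
Since $N^{-1}\asymp b^{2m+d}$, the right side is $O(b^{ms})$ whenever $2\le s<2+d/m$. ∎

### Proof of Lemma 2

Let $\Psi(x)=(\check v(x),z)$. Since $\check v\in\mathcal V$, this is a bi-Lipschitz bijection of $\mathbb R^d$, and the first derivatives of $\Psi$ and $\Psi^{-1}$ have bounded $C^{m-1}$ norms. Put $H=v\circ\Psi^{-1}$ and $\Gamma=(\nabla_zH)\circ\Psi$. Then $\nabla H$ and $\Gamma$ also have bounded $C^{m-1}$ norms. The vector $\Gamma$ is the gradient of the true index along the estimated level surfaces.

*Step 1. The gradient $\Gamma$ is small in the interior.* Because $F'\ge1/R$,
$$
|H(y,z)-F^{-1}(\check F(y))|\le R\,|\mu-\check\mu|\big(\Psi^{-1}(y,z)\big).
$$
On a cube $B$ of side $b$, the function $H(y,\cdot)$ is within $Cb^m$ of its Taylor polynomial, and their gradients are within $Cb^{m-1}$. By equivalence of norms on polynomials of bounded degree, for every constant $a$,
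$$
\int_B|\nabla_zH|^2dz\le Cb^{-2}\int_B(H-a)^2dz+Cb^{2m-2}|B|.
$$
Take $a=F^{-1}(\check F(y))$ and integrate over all $(y,B)$ with $\Psi^{-1}(\{y\}\times B)\subset\mathcal X$. Every patch $\Psi^{-1}(\{y\}\times B)$ has diameter at most $L_0b$ for a fixed integer $L_0$. The patches inside $\mathcal X$ therefore cover $\mathcal X_-=[L_0b,1-L_0b]\times[0,1]^{d-1}$. Since $f_0\ge1/R$,
$$
\int_{\mathcal X_-}|\Gamma|^2\le Cb^{2m-2}. \tag{A.2}
$$

*Step 2. Passage to all boxes.* Let $Q$ be a grid cube of side $b$ in $\mathcal X_-$, and let $Q^*$ be its $Cb$-neighborhood in $\mathbb R^d$. Taylor's theorem and equivalence of norms give
$$
\sup_{Q^*}|\Gamma|^2\le Cb^{-d}\int_Q|\Gamma|^2+Cb^{2m-2}.
$$
For each box $\mathcal B$ that meets $\Psi(\mathcal X)$, put $\kappa_{\mathcal B}=1+b^{1-m}\sup_{\mathcal B}|\nabla_zH|$. The preimage of such a box lies in some $Q^*$. By comparing volumes, each $Q^*$ contains at most $Cb^{1-m}$ of these preimages. Hence (A.2) implies
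$$
\sum_{\mathcal B}\kappa_{\mathcal B}^2\le Cb^{1-m-d}=CJ/q. \tag{A.3}
$$

*Step 3. Oscillation on blocks.* When $\mathcal B$ is rescaled to the unit cube, $F\circ H$ has Lipschitz constant at most $Cb^m\kappa_{\mathcal B}$. At most $Cq$ blocks lie entirely in $\Psi^{-1}(\mathcal B)$. They occupy time intervals of the curve with lengths $t_j$, where $\sum_jt_j\le1$. By concavity, the squared oscillations of $\mu$ on these blocks sum to at most
$$
Cb^{2m}\kappa_{\mathcal B}^2\sum_jt_j^{2/d}\le Cb^{2m}\kappa_{\mathcal B}^2q^{1-2/d}.
$$

Any other block starts in a box $\mathcal B$ with index $i$ and ends in a box with index $i'>i$ in the same column. Each box starts at most one such block. Since $|\partial_yH|\le C$, the oscillation of $\mu$ on it is at most $Cb^m(\kappa_{\mathcal B}+i'-i)$. In each of the $b^{1-d}$ columns, the numbers $b^m(i'-i)$ have bounded sum, and hence bounded sum of squares.

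By (A.3) and $q\ge1$, all the squared oscillations sum to at most $C(Jb^{2m}q^{-2/d}+b^{1-d})$. Each block has probability at most $R/J$, and $b^{1-d}/J=b^m/q$. This proves the lemma. ∎

### Proof of Theorem 1

***Repeated outcomes.*** Fix $k$ and condition on the pilot fold, on the event of Lemma 1. The proof uses only two properties of the blocks. Their probabilities are of order $1/J$, and $g_0$ and $\ell_0$ are within $C\delta_J$ of functions constant on their respective blocks.

Condition also on the block memberships in $I_{k+2}$, and on the block memberships and treatments in $I_{k+3}$. By Chernoff's inequality, with probability tending to one, every block has at least $cN/J\ge c\log^2N$ units in $I_{k+2}$, or untreated units in $I_{k+3}$, as appropriate.

In a block $A$ with $n_A$ units, $N_1$ is binomial with success probability $\pi=P(D=1\mid X\in A)$. Direct summation gives
$$
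E\frac{N_1}{N_0+1}=\frac{\pi}{1-\pi}\,(1-\pi^{n_A}).
$$
The variance is $O(1/n_A)$. Indeed, $N_1-\frac\pi{1-\pi}(N_0+1)$ has fourth moment $O(n_A^2)$, while $E(N_0+1)^{-4}=O(n_A^{-4})$, and the Cauchy–Schwarz inequality applies. The mean of $Z$ in a block $A$ is unbiased for $E[\ell_0(X)\mid X\in A,D=0]$ and has variance $O(J/N)$. Thus
$$
\hat r_k=\bar r+\xi,\qquad\hat\ell_k=\bar\ell+\zeta,\qquad\|\bar r-r_0\|_2+\|\bar\ell-\ell_0\|_2\le C(\delta_J+N^{-1}),
$$
where the values of $\xi$ and $\zeta$ on the blocks are all independent and centered, with variances $O(J/N)$.

Write $\langle u,u'\rangle_0=E[(1-g_0)uu']$. For any fixed $u$,
$$
E\|\xi\|_2^2\le CJ/N,\qquad E\langle\xi,u\rangle_0^2\le C\frac JN\sum_AP(A)\int_Au^2dP\le\frac{C\|u\|_2^2}N.
$$
The same bounds hold for $\zeta$. Expanding the product in (2.1) gives
$$
\langle\hat r_k-r_0,\hat\ell_k-\ell_0\rangle_0=O_P\big(\delta_J^2+\delta_J/\sqrt N+\sqrt J/N\big).
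$$
Because $Z-\hat\ell_k$ and $r_0$ are bounded, the difference $\psi(\hat r_k,\hat\ell_k)-\psi(r_0,\ell_0)$ has $L^2$ norm $O_P(\delta_J+\sqrt{J/N})$. Its centered average over the independent fold $I_k$ is therefore $O_P(\delta_J/\sqrt N+\sqrt J/N)$. Using $\delta_J/\sqrt N\le\delta_J^2+1/N$,
$$
\mathbb E_{n,k}\psi(\hat r_k,\hat\ell_k)=\mathbb E_{n,k}\psi(r_0,\ell_0)+O_P\big(\delta_J^2+\sqrt J/N\big).
$$
Averaging over $k$ and expanding $1/\bar D$ proves the expansion.

***Repeated cross sections.*** Given the pilot fold, apply the same argument to $Z(\hat\lambda_k)$ and $\ell^\dagger=E[Z(\hat\lambda_k)\mid X,D=0]$. These differ uniformly from $Z$ and $\ell_0$ by $O_P(N^{-1/2})$. The centered average of the score at the true nuisance functions thus changes by $O_P(N^{-1})$, and its mean changes by $G_0(\hat\lambda_k-\lambda_0)+O_P(N^{-1})$. With probability tending to one, the $\hat\lambda_k$ average to the full-sample mean of $T$. This gives the last term of $\varphi$.

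***The limit.*** If $d<2m+2$ and $J\asymp N/\log^3N$, then $q\asymp b^{-(m+1)}/\log^3N$ and $2(m+1)/d>1$. Hence $\delta_J^2\le Cb^{2m+1}\log^3N$. Since $N^{-1/2}\asymp b^{m+d/2}$, the remainder is $o_P(N^{-1/2})$, and the central limit theorem applies. The $L^2$ bounds above also give $\mathbb E_{n,k}(\hat\varphi_k-\varphi)^2=o_P(1)$. As $\varphi$ is bounded, $\hat\Sigma=\Sigma+o_P(1)$. ∎

### Proof of Theorem 2

***Upper bound.*** I apply the second-order correction of Robins et al. (2008) with a basis built from the blocks. Condition on a pilot fold, on the event of Lemma 1. Put
$$
\tilde A=\frac{D-\check g}{1-\check g},\qquad\tilde B=\frac{(1-D)(Z-\check\ell)}{1-\check g},\qquad A=\frac{g_0-\check g}{1-\check g},\qquad e=\ell_0-\check\ell.
$$
Then $E[\tilde A\mid X]=A$ and $E[\tilde B\mid X]=(1-A)e$. By (2.1),
$$
E[\tilde A(Z-\check\ell)]=p_0\theta_0+E[Ae]. \tag{A.4}
$$

Consider the span of $\check\ell$, $\check g/(1-\check g)$, the indicators of the $\check v_\ell$-blocks, and the indicators of the $\check v_g$-blocks divided by $1-\check g$. Let $\Pi$ be the projection onto this space in $L^2(f_0)$, with kernel $\Pi(x,x')$. On $n\asymp N$ new observations, compute
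$$
\hat\nu=\frac1n\sum_i\tilde A_i\{Z_i-\check\ell(X_i)\}-\frac1{n(n-1)}\sum_{i\ne j}\tilde A_i\,\Pi(X_i,X_j)\,\tilde B_j.
$$
By Lemmas 1 and 2,
$$
|E\hat\nu-p_0\theta_0|=\big|E[(A-\Pi A)(e-\Pi e)]+E[(\Pi A)Ae]\big|\le C\delta_J^2+\|A\|_2\|A\|_4\|e\|_4\le C(\delta_J^2+b^{3m}).
$$
The residuals are bounded and $E\Pi(X_1,X_2)^2\le2J+2$. Hoeffding's decomposition therefore gives $\operatorname{Var}\hat\nu\le C(N^{-1}+J/N^2)$.

Note that $\rho_N\asymp b^{2m+2(d+1-m)/(d+4)}$ and
$$
\Big(m+\frac d2\Big)-\Big(2m+\frac{2(d+1-m)}{d+4}\Big)=\frac{(d-2m-2)(d+2)}{2(d+4)}.
$$
Thus $\rho_N\ge N^{-1/2}$, and $\sqrt N\rho_N\to\infty$ when $d>2m+2$.

Choose $J\asymp N^2\rho_N^2$. Then $b^{2m}q^{-2/d}\asymp\rho_N$. Also $q\ge cb^{-(m+1)}$ and $(m+1)(1-2/d)\ge m$, so $b^m/q\le Cb^{2m}q^{-2/d}$. Finally, $b^{3m}\le C\rho_N$ because $m\ge2$. Hence $\hat\nu/\bar D$, truncated to $[-4R,4R]$, has risk $O(\rho_N)$.

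In Case 2, replace $\ell_0$ by $\ell^\dagger$ as before. This changes $e$ by $O(\sqrt{\log N/N})$ on the pilot event, which affects none of the bounds, and it adds $O(N^{-1/2})$ to the risk.

***A family for the lower bounds.*** It suffices to treat Case 1. A repeated cross section can be generated from repeated outcomes by drawing $T$ independently, and this preserves $g_0$, $\ell_0$ and $\theta_0$.

For $u:\mathcal X\to[-1/4,1/4]$, define $P_u$ by taking $X$ uniform, $Y(0)=0$, $Y(1)=Z$, and
$$
P_u(D=j,Z=z\mid X)=\tfrac14\{1+u(X)s(j,z)\},\qquad s(j,z)=z+2j-1,
$$
for $j\in\{0,1\}$ and $z\in\{-1,1\}$. Give the unobserved $Y^0(1)$ of treated units the conditional distribution of the untreated outcome, so that Assumption 2.1 holds. Direct calculation gives
$$
g_0=\frac{1+u}2,\qquad\ell_0=\frac u{1-u},\qquad\theta(u)=-\frac{2\int G(u)}{\int(1+u)},\qquad G(u)=\frac{u^2}{1-u}. \tag{A.5}
$$
Under $P_0$, the variable $s$ has mean zero and variance two, and is independent of $X$. For a random $u$ with an independent copy $u'$, it follows that
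$$
1+\chi^2\big(EP_u^{\otimes n},P_0^{\otimes n}\big)=E\Big(1+2\int uu'\Big)^n\le E\exp\Big(2n\int uu'\Big). \tag{A.6}
$$
Fix a smooth function $\omega$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$.

***Lower bound.*** If $d=2m+2$, take $u=x_1/4$ and shift the mean outcome of the treated by $cN^{-1/2}$. Le Cam's two-point argument gives the result.

Now let $d>2m+2$. The idea is to add a fine ripple to the link. The ripple follows the level surfaces of the index, and I show that the data do not locate these surfaces well enough to detect it.

*Step 1. Two priors.* Partition $\mathcal X$ into cubes $Q$ with side $b$ and centers $x_Q$. Let
$$
v(x)=x_1+b^m\sum_Q\omega\Big(\frac{x-x_Q}b\Big)\,\xi_Q^\top\Big(1,\frac{x-x_Q}b\Big).
$$
The vectors $\xi_Q\in\mathbb R^{d+1}$ are independent, with a fixed smooth density $\pi$ supported in a small ball. The ball is chosen so that $\|v-x_1\|_{C^m}\le1/2$, which gives $v\in\mathcal V$. Moreover, $v-x_1$ has Lipschitz constant $O(b^{m-1})$.

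Put $\delta^2=c_1\rho_N$, where $c_1\in(0,1)$ will be small, and put $h=\delta b^{1-m}$. The ratio $\delta/b^m$ tends to zero polynomially. Fix an integer $l>d$ such that $N(\delta/b^m)^l\to0$. Substituting (1.1) gives
$$
N^2\delta^5h^{d-1}\le Cc_1^{(d+4)/2}. \tag{A.7}
$$

Choose a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi^{(l)}|,|\phi^{(l+1)}|\le1/2$. With independent uniform signs $\sigma_j$, put $\Omega(y)=\sum_{j\in\mathbb Z}\sigma_j\phi(y-j)$. Let $M=2^d+2$ and $c_0=1/(16M)$. The two priors are
$$
\mathsf H_0:\ u=c_0v,\qquad\qquad\mathsf H_1:\ u=c_0v+w,\quad w=c_0\delta\,\Omega^{(l)}(v/\delta).
$$
Under both, $u$ is a function of $v$ with slope in $[c_0/2,3c_0/2]$. By (A.5), the links of $g_0$ and $\ell_0$ have slopes in $[c_0/4,1]$ on the range of $v$ over $\mathcal X$, and they can be extended linearly outside it. Thus both priors are supported on $\mathcal P_{\rm inc}$.

*Step 2. Separation.* Let $\theta^\circ=\theta(c_0v)$. Changing one $\xi_Q$ changes $\theta^\circ$ by $O(b^{m+d})$. The Efron–Stein inequality gives $\operatorname{Var}\theta^\circ\le C/N=o(\delta^4)$.

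Define $\Phi(u)=\int\{2G(u)+\theta^\circ(1+u)\}$. Then $\theta(u)-\theta^\circ=-\Phi(u)/\int(1+u)$ and $\Phi(c_0v)=0$. Since $G''\ge1$ on $[-1/4,1/4]$,
$$
\Phi(c_0v+w)+\Phi(c_0v-w)\ge2\int w^2\ge c\delta^2.
$$
The last inequality follows by integrating in $x_1$, because $1/2\le\partial_1v\le3/2$. Given $v$, the functions $w$ and $-w$ have the same distribution. Hence, for some constant $c_2>0$:

- under $\mathsf H_0$, $\theta=E\theta^\circ+o_P(\delta^2)$;
- under $\mathsf H_1$, $\theta\le E\theta^\circ-c_2\delta^2$ with probability at least $1/2-o(1)$.

*Step 3. A more informative experiment.* Color the cubes by the parities of their grid coordinates. Terms of $v$ with the same color have disjoint supports. Write $u=u_1+\dots+u_M$, where the summands are $c_0x_1$, the $2^d$ sums over single colors multiplied by $c_0$, and $u_M$. The last summand is $0$ under $\mathsf H_0$ and $w$ under $\mathsf H_1$.

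Each summand satisfies $|Mu_j|\le1/4$. Because $P_u$ is affine in $u$,
$$
P_u=\frac1M\sum_{j=1}^MP_{Mu_j}.
$$
Reveal the component from which each observation is drawn. This can only increase the total variation distance between the two hypotheses.

Let $\mathcal D$ consist of all these labels and all observations with a label other than $M$. Its distribution is the same under both hypotheses. Given $\mathcal D$, the signs keep their prior distribution, and the signs and the vectors $\xi_Q$ are mutually independent. The posterior density $\pi_Q$ of $\xi_Q$ is proportional to $\pi(\xi)p_\xi$, where
$$
p_\xi=\prod_{i\in I_Q}\tfrac14\big(1+s_i\,\xi^\top a_i\big),\qquad|a_i|\le Cb^m.
$$
Here $I_Q$ indexes the observations whose label is the color of $Q$ and whose $X_i$ lies in the support of the term for $Q$. The vector $a_i$ is a function of $X_i$, and $s_i=s(D_i,Z_i)$.

Put $B_Q=\sum_{|\alpha|\le l}\int|\partial^\alpha\pi_Q|$, so that $B_Q\ge1$. I claim that
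$$
EB_Q\le C. \tag{A.8}
$$
Condition on the labels and the covariates. The normalizing constant of $\pi_Q$ is the marginal probability of the outcomes in $I_Q$. Therefore
$$
E\int|\partial^\alpha\pi_Q|=\int\sum_{\text{outcomes}}|\partial^\alpha(\pi p_\xi)|\,d\xi.
$$
For a multi-index $\alpha'$, the ratio $\partial^{\alpha'}p_\xi/p_\xi$ is a sum, over tuples of distinct indices, of products of coordinates of $s_ia_i/(1+s_i\xi^\top a_i)$. Under $p_\xi$ these vectors are independent, centered and $O(b^m)$. The second moment of the ratio is thus at most $C(|I_Q|b^{2m})^{|\alpha'|}$. Since $|I_Q|$ is binomial with mean $O(Nb^d)=O(b^{-2m})$, Leibniz's rule proves (A.8).

*Step 4. Moments of the ripple.* From now on, expectations are conditional on $\mathcal D$. Let $x\in Q$. The derivative of $v(x)$ with respect to the first coordinate of $\xi_Q$ is $b^m$. Integrating by parts $l$ times against $\pi_Q$ gives, for every choice of signs,
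$$
|E_\xi w(x)|\le CB_Q\,\delta\,(\delta/b^m)^l. \tag{A.9}
$$

For distinct $x,x'\in Q$,
$$
E_\sigma[w(x)w(x')]=c_0^2\delta^2\sum_j\phi^{(l)}\big(v(x)/\delta-j\big)\,\phi^{(l)}\big(v(x')/\delta-j\big),
$$
and at most one term of the sum is nonzero. Let $\mathbf e=(x'-x)/|x'-x|$. Move $\xi_Q$ in the direction $(-\mathbf e^\top(x-x_Q)/b,\ \mathbf e)$, whose length is bounded. This leaves $v(x)$ fixed and moves $v(x')/\delta$ at speed $|x-x'|/h$. Integrating by parts $l$ times in this direction, and using the trivial bound when $|x-x'|\le h$, gives
$$
|E[w(x)w(x')]|\le CB_Q\,\delta^2\,(1+|x-x'|/h)^{-l}.
$$

The sum vanishes unless $|v(x)-v(x')|\le\delta$. For every $\xi$, this forces $|x_1-x_1'|\le\delta(1+C|x-x'|/h)$. The points $x'$ that satisfy this inequality and $|x-x'|\le2^jh$ have volume at most $C2^{jd}\delta h^{d-1}$. Summing over $j\ge0$ and using $l>d$,
$$
\int_Q\int_Q|E[w(x)w(x')]|\,dx\,dx'\le CB_Q\,b^d\,\delta^3h^{d-1}. \tag{A.10}
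$$

*Step 5. The second moment.* Let $n\le N$ be the number of observations with label $M$. They follow $P_0$ under $\mathsf H_0$ and $P_{Mw}$ under $\mathsf H_1$. By (A.6), it is enough to bound $E\exp(\sum_QV_Q)$ uniformly over fixed functions $w'$ with $|w'|\le\delta$, where
$$
V_Q=2M^2n\int_Qww'.
$$

We have $|V_Q|\le CNb^d\delta^2\le C(\delta/b^m)^2\to0$. Given the signs, $V_Q$ depends only on the vectors $\xi$ of $Q$ and its neighbors. The cubes therefore split into $3^d$ classes within which the $V_Q$ are independent. Hölder's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$
E_\xi\exp\Big(\sum_QV_Q\Big)\le\exp\Big(\sum_QE_\xi V_Q+S(\sigma)\Big),\qquad S(\sigma)=3^d\sum_QE_\xi V_Q^2.
$$

Let $\bar B=b^d\sum_QB_Q$. By (A.9), the first term in the exponent is at most $C\bar BN(\delta/b^m)^l=\bar B\cdot o(1)$. The second is a quadratic form $S(\sigma)=\sigma^\top\Lambda\sigma$ in finitely many signs, with $\Lambda$ positive semidefinite. By (A.10) and (A.7),
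$$
\operatorname{tr}\Lambda=E_\sigma S\le C\bar BN^2\delta^5h^{d-1}\le C\bar Bc_1^{(d+4)/2}.
$$
If $\mathbf z$ is a standard Gaussian vector and $\operatorname{tr}\Lambda<1/2$, then $\cosh x\le e^{x^2/2}$ gives
$$
E_\sigma e^{S}=E\exp\big(\sqrt2\,\mathbf z^\top\Lambda^{1/2}\sigma\big)\le E\exp(\mathbf z^\top\Lambda\mathbf z)\le(1-2\operatorname{tr}\Lambda)^{-1/2}.
$$

By (A.8) and Markov's inequality, with probability at least $0.9$, $\bar B$ is bounded by a constant that does not depend on $c_1$. For small $c_1$, the conditional $\chi^2$ divergence on this event is eventually at most $0.01$. The total variation distance between the data distributions under $\mathsf H_0$ and $\mathsf H_1$ is then at most $1/5$.

Finally, take any estimator and compare the two probabilities of the event $\{\hat\theta\le E\theta^\circ-c_2\delta^2/2\}$. By Step 2, the probabilities of $\{|\hat\theta-\theta|\ge c_2\delta^2/4\}$ under the two priors sum to at least $1/2-1/5-o(1)$. Since $\delta^2=c_1\rho_N$, the lower bound holds both in probability and in mean. ∎

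### Proof of Theorem 3

***Upper bound.*** On the event of Lemma 1, (A.4) bounds the conditional bias on each fold by $Cb^{2m}$. The score is bounded, so sampling error and the estimation of $p_0$ and $\lambda_0$ contribute $O(N^{-1/2})$. Because $d\ge2m$, the risk of the truncated estimator is $O(b^{2m})$.

***Lower bound.*** I prove (b). The lower bound in (a) is the case $\beta=1$. The statement for $m=2$ follows by using the construction with smoothness $m'>2$ arbitrarily close to 2.

*Step 1. The prior.* In this proof, let $b\asymp N^{-1/(2m\beta+d)}$ be a power of $1/2$. Put $\delta=b^m$ and fix $\alpha\in(2,m)$. Summing over all dyadic cubes $Q\subset\mathcal X$ with side $t_Q\in[b,1]$, let
$$
v(x)=x_1+\delta\sum_Q\Big(\frac{t_Q}b\Big)^{\alpha}\omega\Big(\frac{x-x_Q}{t_Q}\Big)\frac{\xi_Q^\top(x-x_Q)}{t_Q}.
$$
The vectors $\xi_Q\in\mathbb R^d$ are independent, with a smooth density supported in a ball of radius $\epsilon$. Their characteristic function $\hat\pi$ is integrable.

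The terms with side $t$ sum to a function with $C^m$ norm at most $C\epsilon(b/t)^{m-\alpha}$. These bounds are summable over dyadic $t\ge b$. For a small fixed $\epsilon$, therefore, $\|v-x_1\|_{C^m}\le1/2$.

Take $u=c_3\delta^\beta\cos(v/\delta)$. For small $c_3$, the links in (A.5) are Lipschitz with constant $R$ and have $C^\beta$ norm at most $R$. We have $\theta(0)=0$. Since $1/2\le\partial_1v\le3/2$, we also have $\theta(u)\le-\int u^2\le-c\delta^{2\beta}$.

*Step 2. A moment bound.* For a fixed measurable $f$ with $|f|\le1$, put $I=b^{-d}\int f\cos(v/\delta)$. I claim that, for all $n\ge1$,
$$
|EI^n|\le C^n(n-1)!\,b^{(\alpha-2)d}. \tag{A.11}
$$

Expand the power and write each cosine as an average of two exponentials. It then suffices to bound, for each choice of signs $\varepsilon_j$,
$$
\sum_{Q_1,\dots,Q_n}b^{-nd}\int_{Q_1\times\dots\times Q_n}\Big|E\exp\Big(\frac{\mathrm i}\delta\sum_j\varepsilon_jv(x^j)\Big)\Big|\,dx^1\cdots dx^n, \tag{A.12}
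$$
where each $Q_j$ ranges over the dyadic cubes of side $b$.

Fix these cubes. Put $\tau_1=1/b$. For $j>1$, let $b\tau_j$ be the sup-norm distance from $Q_j$ to $Q_1\cup\dots\cup Q_{j-1}$. When $\tau_j\ge4$, let $P_j\supset Q_j$ be the dyadic cube with side $t_j\in(b\tau_j/4,b\tau_j/2]$. Its cutoff function equals one on $Q_j$ and vanishes on all the earlier cubes. In particular, the $P_j$ are distinct.

By independence of the coefficients, the integrand in (A.12) is at most
$$
\prod_{j:\,\tau_j\ge4}\Big|\hat\pi\Big(\varepsilon_j\Big(\frac{t_j}b\Big)^\alpha\frac{x^j}{t_j}+y_j\Big)\Big|,
$$
where $y_j$ depends only on $x^{j+1},\dots,x^n$.

Average over $x^1$ first, then over $x^2$, and so on. When $x^j$ is reached, it appears in no remaining factor except the $j$th. If $\tau_j\ge4$, the average of that factor is at most $\|\hat\pi\|_{L^1}(t_j/b)^{-(\alpha-1)d}$, whatever the value of $y_j$. If $\tau_j<4$, the average is one. Hence (A.12) is at most
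$$
\sum_{Q_1,\dots,Q_n}\ \prod_{j=1}^nC(1+\tau_j)^{-(\alpha-1)d}.
$$

Now sum in the reverse order. Since $(\alpha-1)d>d$, the sum over $Q_j$ is at most $C(j-1)$ for each $j>1$. The sum over $Q_1$ is at most $Cb^{-d}b^{(\alpha-1)d}$. This proves (A.11).

*Step 3. Conclusion.* Apply (A.6), condition on the copy $v'$, and take $f=\cos(v'/\delta)$. The exponent is $aI$, where $a=2c_3^2N\delta^{2\beta}b^d\le Cc_3^2$. For small $c_3$, (A.11) gives
$$
\chi^2\le\sum_{n\ge1}\frac{a^n}{n!}\,C^n(n-1)!\,b^{(\alpha-2)d}\to0.
$$
The two hypotheses are thus asymptotically indistinguishable, while their ATTs differ by at least $c\delta^{2\beta}\asymp N^{-2m\beta/(2m\beta+d)}$. ∎

### Proof of Theorem 4

Condition on the pilot fold. In Case 2, use $Z(\hat\lambda_k)$ and $\ell^\dagger$ as before. For every list $S$, the blocks have probabilities of order $1/J$. Let $e_S$ be the $L^2$ distance from $\mu$ to the functions constant on those blocks. For the trend, this distance is computed among untreated units.

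For a true list $S_0$, Lemmas 1 and 2 give
$$
e_{S_0}^2\le Cb^{2m+1}L^3=o(N^{-1/2})
$$
with probability tending to one.

Each part of a selection group has size of order $N/L$, so each block contains on average at least $cL^2$ of its observations. Let $Q_0$ be the average of $(U-\mu)^2$ on the third part, which does not depend on $S$. Given the first two parts, $\hat Q(S)-Q_0$ has mean $E[(\hat\mu_S^{(1)}-\mu)(\hat\mu_S^{(2)}-\mu)]$. Its summands have $L^2$ norm at most $C\sum_{j=1}^2\|\hat\mu_S^{(j)}-\mu\|_2$.

The variance bounds in the proof of Theorem 1, with $N/L$ in place of $N$, therefore show that for each $S$ and each group,
$$
|\hat Q(S)-Q_0-e_S^2|\le e_S^2/2+t,\qquad t=CL\sqrt J/N=o(N^{-1/2}),
$$
with probability at least $0.9$.

For a given pair $(S,S')$, Hoeffding's inequality shows that both bounds hold in a majority of the groups, except with probability $e^{-0.18L}$. There are at most $p^{2d}$ pairs. Hence, with probability tending to one, for all pairs,
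$$
\tfrac12e_S^2-\tfrac32e_{S'}^2-2t\le\Delta(S,S')\le\tfrac32e_S^2+2t.
$$
By the definition of $\hat S$,
$$
\Delta(\hat S,S_0)\le\max_{S'}\Delta(S_0,S')\le\tfrac32e_{S_0}^2+2t.
$$
It follows that $e_{\hat S}^2\le6e_{S_0}^2+8t=o(N^{-1/2})$.

The selected blocks are independent of the other three folds. They have the two properties used in the proof of Theorem 1, with $o(N^{-1/4})$ in place of $\delta_J$. That proof gives
$$
\tilde\theta-\theta_0=\frac1N\sum_{i=1}^N\varphi_i+o_P(N^{-1/2}),\qquad\hat\Sigma=\Sigma+o_P(1).
$$
Since $\varphi$ is uniformly bounded and $\Sigma$ is bounded away from zero, the Lindeberg central limit theorem completes the proof. ∎
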